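\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Eigenvalues of Disco Matrices]{Eigenvalues of Disco Matrices: A Short Proof for Wigner Blocks and a Counterexample for Palindromic Toeplitz Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $d$-disco is a random block matrix formed from a real symmetric matrix $A$ by $d$ doublings, each of which inserts a new off-diagonal block from an ensemble $\bB$. Blackwell et al.\ state that it has a new, universal limiting spectral distribution, which tends to that of $\bB$ as $d\to\infty$. We deduce this from one resolvent inequality when $\bB$ is the Wigner ensemble and $A$ is any independent ensemble with a limiting distribution. The Wigner entries need only mean $0$ and variance $1$, and the limits are new exactly when that of $A$ is not the semicircle. The proof uses neither combinatorics nor free probability.

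For arbitrary structured $\bB$ the statement is false, and we give counterexamples with palindromic Toeplitz blocks. We prove a corrected version for ensembles with affine patterns, such as the Toeplitz, Hankel and circulant ensembles.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{History}

Random matrices serve as models for spectra that cannot be computed, notably those of heavy nuclei, and for the zeros of $L$-functions. Their usefulness rests on universality. Wigner \cite{Wig} showed that the eigenvalue density of a large real symmetric matrix with independent entries is a semicircle for a wide range of entry distributions. Forcing entries to coincide changes the density. For palindromic symmetric Toeplitz (PST) matrices, Massey, Miller and Sinsheimer \cite{MMS} showed that it is Gaussian.

Looking for a matrix counterpart of Rankin--Selberg convolution, Blackwell, Borade, Devlin, Luntzlara, Ma, Miller, Wang and Xu \cite{B1} combined two ensembles into a third, which they named the disco. Their main theorem \cite[Theorem 1.6]{B1} is stated for an arbitrary pair of real symmetric ensembles, possibly structured, with all moments finite. It makes two assertions: the $d$-fold disco has a new limiting distribution that does not depend on the law of the entries, and as $d\to\infty$ this distribution tends to that of the second ensemble. Their argument is a long application of the method of moments.

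A later paper with Bose and Mukherjee \cite[Theorem 1.7]{B2} treats the pair of PST and Wigner ensembles, and contains the shortest proof we know of. It uses free probability and quotes joint convergence theorems for several random matrices, among them those of \cite{BBGH}. For $d\ge2$ it needs an extension of these theorems whose proof is omitted.

We show that no joint convergence is needed. It is enough to follow one complex number, a value of the Stieltjes transform, through the $d$ doublings. We also show that the second ensemble cannot be arbitrary.

\subsection{Notation}

Throughout, $p$ is a probability distribution with mean $0$ and variance $1$. A \emph{Wigner matrix} (an RS matrix in \cite{B1}) is real symmetric, with independent entries of law $p$ on and above the diagonal. An $n\times n$ \emph{PST matrix} has entries $b_{|i-j|}$ of law $p$, which are independent apart from the relations $b_m=b_{n-1-m}$.

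\begin{defi}
Let $A,B_1,B_2,\dots$ be independent random real symmetric matrices, where $A$ has size $N$, $B_r$ has size $2^{r-1}N$, and $\bB=\{B_r\}$ is drawn from one ensemble. The $d$-disco $\D_d=\D_d(A,\bB)$ is defined by
\begin{equation}
\D_0=A,\qquad \D_r=\begin{bmatrix}\D_{r-1}&B_r\\ B_r&\D_{r-1}\end{bmatrix}.
\end{equation}
\end{defi}

For an $n\times n$ symmetric matrix $M$, let $\mu_M$ be the empirical distribution of the eigenvalues of $M/\sqrt n$. A non-random probability measure $\mu$ is the \emph{limiting distribution} of $M$ if $\mu_M\to\mu$ weakly in probability. This is the mode of convergence called weak in \cite{B1}. The semicircle law on $[-2,2]$ is denoted by $\sigma$.

We write $\tr=\frac1n\Tr$, and $\|\cdot\|$ for the operator norm, in which all matrix error terms are measured. The Stieltjes transforms of a probability measure $\nu$ and of a real symmetric matrix $H$ are
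\[
s_\nu(z)=\int\frac{d\nu(x)}{x-z},\qquad s_H(z)=\tr\,(H-z)^{-1}.
\]
Put $U=\{z:\im z>2\}$ and $V=\{u:\im u\ge0,\ |u|\le\frac12\}$. For $z\in U$,
\begin{equation}\label{eq:bounds}
\|(H-z)^{-1}\|\le\tfrac12,\qquad s_\nu(z)\in V,\qquad |s_\nu'(z)|\le\tfrac14 .
\end{equation}
Hence for $0\le t\le1$ the map $u\mapsto s_\nu(z+tu)$ is a contraction of $V$ and has a unique fixed point. In particular $u=-1/(z+u)$ has just one solution in $V$, which is well known to be $s_\sigma(z)$.

We use the following form of a textbook fact (compare \cite[Theorem 2.4.4]{AGZ}). Its proof is recalled in the appendix.

\begin{thm}[Stieltjes Continuity Theorem]\label{thm:cont}
Let $\nu_N$ be random probability measures with $s_{\nu_N}(z)\to u(z)$ in probability for each $z\in U$, where $u$ is non-random and $\ii y\,u(\ii y)\to-1$ as $y\to\infty$. Then $u=s_\nu$ for a probability measure $\nu$, and $\nu_N\to\nu$ weakly in probability. The same holds with almost sure convergence in both places.
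\end{thm}

The next definition is not needed for the main proof.

\begin{defi}\label{def:pattern}
An ensemble is \emph{patterned} if for each size $n$ there is an equivalence relation $\sim$ on the positions, with $(i,j)\sim(j,i)$, such that each class is filled with a single variable of law $p$, independently of the other classes. We require that each class meet each row at most $K$ times, with $K$ independent of $n$. The ensemble is \emph{affine} if in addition:
\begin{itemize}
\item[(a)] the relation $(i,j)\sim(k,l)$ is a fixed Boolean combination of conditions $L\ge0$ and $L\equiv0\pmod q$, where $q$ is fixed and each $L$ is an integer affine function of $(i,j,k,l,n)$;
\item[(b)] this relation forces $l$ to equal one of a fixed finite list of integer affine functions of $(i,j,k,n)$.
\end{itemize}
When congruences occur, $N$ runs through the multiples of a common modulus $q$.
\end{defi}

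The Wigner, Toeplitz, PST, Hankel, symmetric circulant and period-$q$ block circulant ensembles are all affine. For instance, the PST relation is $i-j\equiv\pm(k-l)\pmod{n-1}$, which says that $l=k\pm(i-j)+c(n-1)$ for some integer $c$ with $|c|\le2$.

\subsection{Main Results}

Our first theorem gives both assertions of \cite[Theorem 1.6]{B1} for Wigner $\bB$. It places no structural condition on $A$ and no condition on the higher moments of $p$.

\begin{thm}\label{thm:main}
Let $\bB$ be Wigner, and let $A$ be any random real symmetric matrix, independent of $\bB$, that has a limiting distribution $\mu$.
\begin{itemize}
\item[(i)] For each $d\ge1$, $\D_d$ has a limiting distribution $\mu_d$, which depends only on $\mu$ and $d$. For $z\in U$, the number $s_{\mu_d}(z)$ is the unique $u\in V$ with
\begin{equation}\label{eq:fixed}
u=\int\frac{d\mu(x)}{2^{-d/2}x-z-(1-2^{-d})u}.
\end{equation}
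\item[(ii)] As $d\to\infty$, $\mu_d$ converges weakly to $\sigma$, the limiting distribution of $\bB$.
\item[(iii)] If $\mu\ne\sigma$, then $\sigma,\mu,\mu_1,\mu_2,\dots$ are pairwise distinct. If $\mu=\sigma$, they are all equal.
\item[(iv)] If $\mu_A\to\mu$ almost surely, then $\mu_{\D_d}\to\mu_d$ almost surely.
\end{itemize}
\end{thm}

We do not prove \cite[Theorem 1.6]{B1} for arbitrary $\bB$, because in that generality both of its assertions are false.

\begin{thm}\label{thm:counter}
Let $\bB$ be PST, so that its limiting distribution is the standard Gaussian.
\begin{itemize}
\item[(i)] If $A$ is PST, then the limiting distribution $\mu_d$ of $\D_d$ has fourth moment at most $17/6$ for every $d\ge2$. In particular $\mu_d$ does not tend to the standard Gaussian.
\item[(ii)] There is a patterned $A$ with standard Gaussian limiting distribution for which $\D_1$ has no limiting distribution.
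\end{itemize}
\end{thm}

For structured $\bB$ we prove the following instead.

\begin{thm}\label{thm:pattern}
Let $A$ and $\bB$ be patterned.
\begin{itemize}
\item[(i)] For each $d\ge0$, neither the existence nor the value of the limiting distribution $\mu_d$ of $\D_d$ depends on $p$.
\item[(ii)] If both ensembles are affine, then $\mu_d$ exists for every $d\ge0$.
\item[(iii)] If $\mu_d$ exists for every $d$, then it converges weakly as $d\to\infty$. For a given $\bB$, the limit is the same for all such $A$.
\end{itemize}
\end{thm}

Here is the idea of the proof of Theorem \ref{thm:main}. As observed in \cite{B1}, the spectrum of $\D_r$ is the union of the spectra of $\D_{r-1}\pm B_r$. Lemma \ref{lem:key} says that if $s_H(z+tu)$ is close to $u$, then so is $s_{H+W}(z)$, where $W$ is a Wigner matrix scaled to have entries of variance $t/n$. Thus the transform keeps the value $u$ through all the doublings, provided that we move its argument along a straight line. The lemma is a single mean-square estimate, so the mean, the variance and the stability of \eqref{eq:fixed} need no separate treatment.

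The tools have well-known sources. Equation \eqref{eq:fixed} is Pastur's equation \cite{Pa} for free convolution with a semicircle law, in agreement with the limit found in \cite{B2}. Lemma \ref{lem:key} is a finite-$n$ form of Pastur's theorem, which we prove from scratch. Expanding the resolvent in one entry follows Khorunzhy, Khoruzhenko and Pastur \cite{KKP}. Multiplying by the conjugate of the error is the simplest case of the recursive moment estimates of He, Knowles and Rosenthal \cite{HKR} and their predecessors. The straight lines are the characteristics used, for example, by von Soosten and Warzel \cite{vSW}.

Section \ref{sec:wigner} contains the whole proof of Theorem \ref{thm:main}. Sections \ref{sec:pattern} and \ref{sec:counter} prove Theorems \ref{thm:pattern} and \ref{thm:counter}, and Section \ref{sec:future} poses two questions.

\section{Disco of Arbitrary and Wigner Matrices}\label{sec:wigner}

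\subsection{Adding One Wigner Matrix}

Let $\xi$ have law $p$, and put
\[
\epsilon_n=n^{-1/2}+\E\big[\xi^2\min(1,|\xi|/\sqrt n)\big].
\]
This decreases to $0$ by dominated convergence.

\begin{lem}\label{lem:key}
Let $H$ be a non-random real symmetric $n\times n$ matrix, and let $W=\pm\sqrt{t/n}\,B$ with $B$ Wigner and $0\le t\le1$. For all $z\in U$ and $u\in V$,
\begin{equation}
\E\,|s_{H+W}(z)-u|^2\ \le\ 2\,|s_H(z+tu)-u|+C\epsilon_n,
\end{equation}
where $C$ is an absolute constant.
\end{lem}

\begin{proof}
Set
\[
G=(H+W-z)^{-1},\quad R=(H-z-tu)^{-1},\quad \Delta=u-\tr G,\quad F=\overline\Delta\,GR .
\]
By \eqref{eq:bounds}, $\|G\|,\|R\|\le\frac12$ and $|\Delta|\le1$. Taking the trace of $R-G=R(W+tu)G$ and multiplying by $\overline\Delta$ gives
\begin{equation}\label{eq:identity}
|\Delta|^2=\overline\Delta\,(u-\tr R)+\tr(WF)+tu\tr F .
\end{equation}

To compute $\E\tr(WF)$, fix an entry $w=W_{ij}$ and put $\delta=\min(1,|w|)$. Let $E$ have entry $1$ at $(i,j)$ and $(j,i)$, and $0$ elsewhere. A prime indicates that $w$ has been replaced by $0$, so primed quantities are independent of $w$. The matrix $G-G'=-wGEG'$ has norm at most $\delta$ and rank at most $2$, and so $|\Delta-\Delta'|\le2\delta/n$. Therefore $F-F'=O(\delta)$, and more precisely
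\[
F=F'-w\,GEF'+O(1/n)=F'-w\,G'EF'+O\big(|w|\delta+1/n\big).
\]
Multiply by $w$ and take expectations. We have $\E w=0$, $\E w^2=t/n$, $\E[w^2\delta]\le\epsilon_n/n$ and $\E\delta\le\E|w|\le\epsilon_n$, so
\[
\E[wF]=-\frac tn\,\E[G'EF']+O(\epsilon_n/n)=-\frac tn\,\E[GEF]+O(\epsilon_n/n).
\]
The $(j,i)$ entry of this equation reads
\[
\E[W_{ij}F_{ji}]=-\frac tn\,\E\big[G_{jj}F_{ii}+\mathbf 1_{i\ne j}\,G_{ji}F_{ji}\big]+O(\epsilon_n/n).
\]
Sum over $i,j$ and divide by $n$. Since $\sum_{i,j}|G_{ji}F_{ji}|\le n$ by Cauchy--Schwarz, we obtain
\[
\E\tr(WF)=-t\,\E[\tr G\,\tr F]+O(\epsilon_n).
\]

The expectation of \eqref{eq:identity} is therefore
\[
\E|\Delta|^2=(u-\tr R)\,\E\overline\Delta+t\,\E\big[|\Delta|^2\tr(GR)\big]+O(\epsilon_n).
\]
The middle term has modulus at most $\frac14\E|\Delta|^2$ and can be absorbed on the left. As $\tr R=s_H(z+tu)$, the lemma follows.
\end{proof}

\subsection{Weak Convergence}

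\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Fix $d$ and $z\in U$, and let $u=u_d(z)$ be the unique solution of \eqref{eq:fixed} in $V$. Put
\[
X_r=\frac{\D_r}{\sqrt{2^dN}},\qquad W_r=\frac{B_r}{\sqrt{2^dN}},\qquad t_r=2^{r-1-d},\qquad z_r=z+(1-2^{r-d})u .
\]
For $0\le r\le d$ the points $z_r$ lie in $U$, and they satisfy $z_d=z$ and $z_{r-1}=z_r+t_ru$. Let $e_r=\E|s_{X_r}(z_r)-u|$. By the hypothesis on $A$, the bounded variable $s_{X_0}(z_0)$ converges in probability to the right side of \eqref{eq:fixed}. Thus $e_0\to0$ as $N\to\infty$.

On vectors of the form $(v,\pm v)$, the matrix $X_r$ acts as $X_{r-1}\pm W_r$. Hence
\begin{equation}\label{eq:split}
s_{X_r}=\tfrac12\big(s_{X_{r-1}+W_r}+s_{X_{r-1}-W_r}\big).
\end{equation}
Condition on $H=X_{r-1}$ and apply Lemma \ref{lem:key} at the point $z_r$, with $n=2^{r-1}N$, $t=t_r$ and each sign. By Jensen's inequality,
\[
e_r^2\le 2e_{r-1}+C\epsilon_N .
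\]
By induction $e_d\to0$, so $s_{X_d}(z)\to u_d(z)$ in probability. Dominated convergence in \eqref{eq:fixed} gives $\ii y\,u_d(\ii y)\to-1$, and Theorem \ref{thm:cont} completes the proof.\footnote{The entries of $\bB$ need not share a law. If they are independent with mean $0$, variance $1$ and uniformly bounded third absolute moments, take a supremum over the entries in the definition of $\epsilon_n$. This covers the hypothesis on $\bB$ in \cite{B2}.}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $z\in U$. By dominated convergence in \eqref{eq:fixed}, every limit point $u\in V$ of $u_d(z)$ as $d\to\infty$ satisfies $u=-1/(z+u)$. Hence $u_d(z)\to s_\sigma(z)$, and Theorem \ref{thm:cont} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Put $\mu_0=\mu$, and write $\Phi$ for the map $\mu\mapsto\mu_1$. The proof of (i) works along any sequence of sizes, and $\D_d$ is the $1$-disco of $\D_{d-1}$ and $B_d$. So $\mu_d=\Phi^d(\mu)$. For $d=1$, equation \eqref{eq:fixed} reads
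\[
u_1(z)=s_\nu\big(z+u_1(z)/2\big),
\]
where $\nu$ is $\mu$ scaled by $1/\sqrt2$. Thus $\Phi(\mu)$ determines $s_\nu$ on a nonempty open set, and $\Phi$ is injective. If $\mu=\sigma$, then $s_\nu(\zeta)=-1/(\zeta+s_\nu(\zeta)/2)$, which gives $u_1=-1/(z+u_1)$. So $\Phi(\sigma)=\sigma$.

It follows that $\mu_a=\sigma$ if and only if $\mu=\sigma$. Finally, if $\mu_a=\mu_b$ with $a<b$, then the sequence $(\mu_d)_{d\ge a}$ is periodic. It converges to $\sigma$ by (ii), so $\mu_a=\sigma$.
\end{proof}

\subsection{Almost Sure Convergence}

This is a standard use of a rank bound (see \cite{GL}) and McDiarmid's inequality \cite{McD}. The latter says that if a real function $f$ of $n$ independent arguments changes by at most $c$ when any one argument is changed, then $\mathbb P(|f-\E f|\ge\lambda)\le2e^{-2\lambda^2/(nc^2)}$.

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
We show by induction that $s_{X_r}(z_r)\to u$ almost surely. For $r=0$ this follows from the hypothesis. Let $g=s_{X_{r-1}\pm W_r}(z_r)$. By Lemma \ref{lem:key} and the inductive hypothesis, $\E[g\mid X_{r-1}]\to u$ almost surely.

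The $n$ rows of the lower triangle of $W_r$ are independent. Changing one of them changes the resolvent by a matrix of rank at most $2$ and norm at most $1$, and so changes $g$ by at most $2/n$. McDiarmid's inequality for the real and imaginary parts, with the Borel--Cantelli lemma, gives $g-\E[g\mid X_{r-1}]\to0$ almost surely. Now use \eqref{eq:split} and Theorem \ref{thm:cont}.
\end{proof}

\section{Disco of Patterned Ensembles}\label{sec:pattern}

Each row of $\D_d$ consists of one row from each of $A,B_1,\dots,B_d$. So if $A$ and $\bB$ are patterned with constant $K$, then so is $\D_d$. In this section implied constants may depend on $K$.

\subsection{Universality}

We use Lindeberg's replacement method, in the manner of Chatterjee \cite{Ch}. We also use the Gaussian Poincar\'e inequality: if $\gamma$ is a standard Gaussian vector and $g$ is smooth with bounded gradient, then $\E|g(\gamma)-\E g(\gamma)|^2\le\E|\nabla g(\gamma)|^2$.

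\begin{lem}\label{lem:gauss}
Let $M$ be a patterned $n\times n$ matrix, and let $\widetilde M$ have the same pattern and standard Gaussian entries. For $z\in U$, we have $s_{\mu_M}(z)-\E s_{\mu_{\widetilde M}}(z)\to0$ in probability as $n\to\infty$.
\end{lem}

\begin{proof}
Let $E_\alpha$ be the indicator matrix of the class $\alpha$, and let $c_\alpha$ be the size of that class. Then $\|E_\alpha\|\le K$, $c_\alpha\le Kn$ and $\sum_\alpha c_\alpha=n^2$. Put
\[
G=\Big(n^{-1/2}\sum_\alpha x_\alpha E_\alpha-z\Big)^{-1},\qquad g(x)=\tr G,\qquad f(x)=|g(x)-\E g(\gamma)|^2 .
\]
Since $|\Tr(E_\alpha Q)|\le c_\alpha\|Q\|$ for every matrix $Q$, for $m=1,2,3$ we have
\[
\partial_\alpha^m g=(-1)^m m!\,n^{-m/2}\tr\big(G(E_\alpha G)^m\big)=O(c_\alpha n^{-1-m/2}).
\]
The same bound holds for $\partial^m_\alpha f$, because $g$ is bounded and $c_\alpha/n\le K$. The second-order Taylor expansion of $f$ about $x_\alpha=0$ therefore has remainder
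\[
O\big(c_\alpha n^{-2}x_\alpha^2\min(1,|x_\alpha|/\sqrt n)\big).
\]
Replace the variables of law $p$ by Gaussian ones, one at a time. The first two moments agree, so only the remainders affect $\E f$, and their total is $O(\epsilon_n)$. Finally, by the Poincar\'e inequality and Cauchy--Schwarz within each class,
\[
\E f(\gamma)\le n^{-3}\,\E\sum_\alpha|\Tr(E_\alpha G^2)|^2\le Kn^{-2}\,\E\sum_{i,j}|(G^2)_{ij}|^2\le K/n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pattern}(i)]
By Lemma \ref{lem:gauss} and Theorem \ref{thm:cont}, $\D_d$ has limiting distribution $\mu_d$ if and only if $\E\mu_{\widetilde\D_d}\to\mu_d$ weakly. This condition does not involve $p$.
\end{proof}

\subsection{Convergence for Finite \texorpdfstring{$d$}{d}}

Here we follow the volume method of Bryc, Dembo and Jiang \cite{BDJ} and Bose and Sen \cite{BS}.

\begin{proof}[Proof of Theorem \ref{thm:pattern}(ii)]
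The pattern of $\D_d$ satisfies conditions (a) and (b) of Definition \ref{def:pattern} with $N$ in place of $n$. To see this, split into cases according to which of the $2^d$ consecutive intervals of length $N$ contains each index. In each case the relation is either false or is that of $A$ or of some $B_r$, with the indices shifted by fixed multiples of $N$.

By the preceding proof, it suffices to show that $\E\mu_{\widetilde\D_d}$ converges. Put $n=2^dN$. By Wick's formula, the odd moments of this measure vanish and its moment of order $2m$ is $n^{-m-1}\sum_\pi C_\pi$. Here $\pi$ runs over the pairings of $\{1,\dots,2m\}$, and $C_\pi$ counts the sequences $i_0,\dots,i_{2m}\in\{1,\dots,n\}$ such that $i_{2m}=i_0$ and
\[
(i_{a-1},i_a)\sim(i_{b-1},i_b)\qquad\text{for every pair $a<b$ of $\pi$.}
\]
Let $y\in\{1,\dots,n\}^{m+1}$ list $i_0$ and the $m$ indices $i_a$. Each $i_b$ has at most $K$ possible values once the earlier indices are known, so $C_\pi\le K^mn^{m+1}$.

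Sort the sequences according to the residue of $y$ modulo $q$ and, for each $b$, the first function in the list from condition (b) that gives $i_b$. In each of these finitely many cases, every index is a fixed integer affine function of $(y,N)$. The congruences then have fixed truth values, and the admissible $y$ are described by a fixed Boolean combination of inequalities $v\cdot y+cN+c'\ge0$. If $v=0$, such an inequality has a constant truth value for large $N$. If $v\ne0$, deleting $c'$ changes the count by $o(N^{m+1})$. We are left counting the points of a coset of $q\mathbb Z^{m+1}$ in $N\Omega$, where $\Omega$ is a fixed finite union of bounded polyhedra. Their number is $(N/q)^{m+1}\operatorname{vol}(\Omega)+o(N^{m+1})$.

Thus the moment of order $2m$ converges, to a limit that is at most $(2m-1)!!\,K^m$. These limits satisfy Carleman's condition, so the measures converge weakly.
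\end{proof}

\subsection{Convergence as \texorpdfstring{$d\to\infty$}{d tends to infinity}}

\begin{proof}[Proof of Theorem \ref{thm:pattern}(iii)]
Take a second admissible ensemble for $A$, possibly the same one, with limits $\mu_d'$. Let $X=\D_{d+r}/\sqrt{2^{d+r}N}$. Form $X'$ by replacing all $2^d$ diagonal copies of $\D_r$ with one independent matrix of size $2^rN$ from the second ensemble. Then $X'$ is a normalized $d$-disco for that ensemble, and $\E\tr(X-X')^2=2^{1-d}$. The resolvent identity and Cauchy--Schwarz give
\[
|s_X(z)-s_{X'}(z)|\le\tfrac14\big(\tr(X-X')^2\big)^{1/2}\qquad(z\in U).
\]
Letting $N\to\infty$, we find that $|s_{\mu_{d+r}}-s_{\mu'_d}|\le2^{-d/2}$ on $U$ for all $d$ and $r$. Hence $s_{\mu_d}$ is a Cauchy sequence, and its limit does not depend on the choice of ensemble. The $\mu_d$ have second moments at most $1$, so they are tight and converge weakly.
\end{proof}

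\section{Disco of Two PST Ensembles}\label{sec:counter}

\begin{proof}[Proof of Theorem \ref{thm:counter}(i)]
By Theorem \ref{thm:pattern}, each $\mu_d$ exists and may be computed with $p$ Gaussian and $N$ even. Let
\[
m_d=\limsup_{N\to\infty}\ \E\int x^4\,d\mu_{\D_d}.
\]
The fourth moment is lower semicontinuous under weak convergence, and the standard Gaussian has fourth moment $3$. It is therefore enough to show that $m_d\le17/6$ for $d\ge2$.

By \cite{MMS}, a PST matrix has standard Gaussian limiting distribution, and its expected fourth moment tends to $3$. The matrices $(A\pm B_1)/\sqrt2$ are PST, so $\mu_1$ is standard Gaussian and $m_1=3$.

Now fix $d\ge2$, and write $D=\D_{d-1}$, $B=B_d$ and $n=2^{d-1}N$. The spectrum of $\D_d$ is the union of those of $D\pm B$, so
\begin{equation}\label{eq:fourth}
\int x^4\,d\mu_{\D_d}=\frac1{4n^3}\Tr\big(D^4+B^4+4D^2B^2+2DBDB\big).
\end{equation}
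Below, congruences are modulo $n-1$ and implied constants depend on $d$. Note that each variable of $D$ lies on only $O(1)$ diagonals.

The expectation of $\Tr(D^2B^2)$ counts the quadruples for which $(i,j)\sim(j,k)$ in $D$ and $k-l\equiv\pm(l-i)$. The minus sign means $k\equiv i$, which gives $n^3+O(n^2)$ quadruples. The plus sign means $2l\equiv i+k$. In that case $i$ and $j$ leave $O(1)$ choices for $k$, and then $O(1)$ choices for $l$. Hence
\[
\E\Tr(D^2B^2)=n^3+O(n^2).
\]

The expectation of $\Tr(DBDB)$ counts the quadruples for which $(i,j)\sim(k,l)$ in $D$ and $j-k\equiv\pm(l-i)$. With the plus sign, $i$ and $j$ leave $O(1)$ choices for each of $k+l$ and $k-l$, so there are $O(n^2)$ quadruples. With the minus sign, $l\equiv k+i-j$. Since $D$ is itself a disco, the positions $(i,j)$ and $(k,l)$ must both lie in its two diagonal blocks or both lie in its two off-diagonal blocks.

Let $\chi$ have period $1$ and equal $1$ on $(0,\frac12]$ and $-1$ on $(\frac12,1]$. The last condition says that $\chi(i/n)\chi(j/n)\chi(k/n)\chi(l/n)=1$. For $|h|\le\frac12$ we have $\int_0^1\chi(x)\chi(x+h)\,dx=1-4|h|$. Passing to Riemann sums gives
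\begin{align*}
\limsup_{N\to\infty}\frac{\E\Tr(DBDB)}{n^3}
&\le\int_{[0,1]^3}\frac{1+\chi(x)\chi(x+h)\chi(y)\chi(y+h)}2\,dx\,dy\,dh\\
&=\frac12+\frac12\int_{-1/2}^{1/2}(1-4|h|)^2\,dh=\frac23 .
\end{align*}
By \eqref{eq:fourth}, $m_d\le\frac14\big(m_{d-1}+3+4+\frac43\big)$. Since $m_1=3$, induction gives $m_d\le17/6$ for all $d\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}(ii)]
If $4\nmid N$, let $A$ be PST. If $4\mid N$, let $A$ be the $1$-disco of two PST matrices of size $N/2$. This ensemble is patterned, and its limiting distribution is standard Gaussian. Along the two sets of $N$, the spectral measure of $\D_1(A,\bB)$ converges respectively to the measures $\mu_1$ and $\mu_2$ of part (i). These are different.
\end{proof}

The example locates a step of \cite{B1} that fails for structured ensembles. Theorem 6.1 there states that the disco of two matrices with a common limiting distribution has that distribution too. Here $\D_1$ and $B_2$ both have standard Gaussian limits, while their disco $\D_2$ does not. Since $m_2<3$, the same pair violates the lower moment bound proposed in \cite[Conjecture 8.1]{B1} and \cite[Conjecture 4.1]{B2}.

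\section{Future Work}\label{sec:future}

Theorem \ref{thm:pattern} attaches to every affine ensemble $\bB$ a law $\lim_{d\to\infty}\mu_d$. This law equals the limiting distribution of $\bB$ for Wigner matrices and differs from it for PST matrices. For which affine ensembles do the two agree? Does the law have an explicit description in the PST case?

\section{Appendix}

\subsection{Proof of the Stieltjes Continuity Theorem}

By \eqref{eq:bounds}, the functions $s_{\nu_N}$ are $\frac14$-Lipschitz on $U$, and hence so is $u$. In the almost sure case, convergence on a countable dense set therefore gives $s_{\nu_N}\to u$ on all of $U$ with probability one. By Helly's theorem, every subsequence of $\nu_N$ has a vague limit point $\nu$. It satisfies $s_\nu=u$ on $U$, because $x\mapsto1/(x-z)$ vanishes at infinity. This determines $\nu$, by analytic continuation and Stieltjes inversion. The mass of $\nu$ is $-\lim_{y\to\infty}\ii y\,u(\ii y)=1$, so $\nu_N\to\nu$ weakly.

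In the case of convergence in probability, every subsequence has a further subsequence along which the convergence is almost sure on a countable dense set, and the argument above applies to it. \qed

\end{document}
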